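# The Number of Quadratic Constraints Needed to Model a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many convex quadratic constraints are needed to model a convex function with error $\epsilon$, when auxiliary variables and linear equations are free. This is the number that enters the iteration bound of Zhang's self-dual embedding method. We prove that $O(\log\frac1\epsilon)$ constraints suffice for every 1-Lipschitz convex function on $[-1,1]$, and that this order is optimal. Every convex polygon with integer vertices in $[0,M]^2$ has an exact model with $O(\log M)$ constraints, and every $N$-gon needs at least $\log_2N-1$. The logarithmic upper bound also holds on a ball of fixed dimension, for strongly convex functions with Lipschitz gradient and fixed condition number. For that class it is optimal up to a factor $\log\log\frac1\epsilon$, even if second-order cone constraints are allowed. If either hypothesis is dropped, a power of $1/\epsilon$ quadratic constraints can be necessary in two variables. The number of auxiliary variables in our models is polynomial in $1/\epsilon$, or in $M$.

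**Keywords:** Convex Programming, Quadratic Constraints, Extended Formulations, Self-Dual Embedding, Lower Bounds.

## 1 Introduction

In this paper we study how far the complexity theory of convex quadratically constrained programming can be carried over to other convex constraints by reformulation.

Zhang [15] proposed a conic self-dual embedding for inequality-constrained convex programs. He proved that its barrier is self-concordant, with complexity value $O(m)$, when the $m$ constraints are convex quadratic. The resulting iteration bound grows as $\sqrt m$ and does not depend on the number of variables. As we note in Section 2, this barrier is self-concordant for no other $C^3$ convex function on $\Re^n$. The independence of the dimension suggests another route: replace a nonquadratic constraint by a few quadratic ones in many new variables. The question is how few will do.

Earlier work on such reformulations, called *lifts*, mostly counts linear inequalities or the dimension of a cone. Ben-Tal and Nemirovski [1] approximated the disc with $O(\log\frac1\epsilon)$ linear inequalities. For the logarithm and the exponential cone, $O(\sqrt{\log(1/\epsilon)})$ small second-order cones suffice on bounded ranges [4, 14]. These constructions use the symmetries of the particular set. General sets behave differently. Some $N$-gons with integer vertices in $[0,4N^2]^2$ need $\Omega(\sqrt{N/\log N})$ linear inequalities (Fiorini, Rothvoß and Tiwary [5]). Some need semidefinite lifts of order $\Omega((N/\log N)^{1/4})$ (Briët, Dadush and Pokutta [2]). Kwan, Sauermann and Zhao [8] showed that $\Theta(\sqrt N)$ linear inequalities are needed for the convex hull of $N$ random points on a sphere of fixed dimension. Saunderson [11] gave obstructions to exact lifts over second-order cones of arbitrary dimension. We know of no published bound below a power of $1/\epsilon$ that holds for arbitrary convex functions of one variable.

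In Section 3 we prove that $O(\log\frac1\epsilon)$ quadratic constraints suffice for every 1-Lipschitz convex function on $[-1,1]$. The same construction represents every lattice polygon in $[0,M]^2$ exactly, with $O(\log M)$ constraints. In particular, the hard polygons of [2, 5] need only $O(\log N)$. A variant treats strongly convex functions with Lipschitz gradient on a ball, with a constant that depends on the dimension and the condition number.

In Section 4 we show that the univariate bound is optimal in the worst case, and that every $N$-gon needs $\log_2N-1$ constraints. The bound for the strongly convex class is optimal up to a factor $\log\log\frac1\epsilon$. Finally, some 1-Lipschitz convex functions of two variables need more than $\epsilon^{-1/11}$ quadratic constraints.

Several ideas are borrowed. Writing slacks as nonnegative combinations goes back to Yannakakis [13], and to Gouveia, Parrilo and Thomas [7] for general cones. Letting well separated patches share constraints is an idea of Shitov [12] and of [8]. The logarithmic lower bound is a relative of Goemans' bound [6]. We also use the rescaling of factorizations in [2, 3] and the counting method of Rothvoß [10]. The new step in the construction is to let a single ball do the work of all the patches in a class, and to repeat this on every scale.

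The results concern formulations. Our lifts have many variables, so they do not improve arithmetic complexity. Likewise, the lower bounds do not restrict methods that use other barriers, such as the universal barrier [9].

## 2 Quadratic Lifts

The barrier of [15] for a constraint $f(x)\le0$ is
$$F(p,q,x)=-\log p-\log\big(q-pf(x/p)\big).$$
Let $f$ be convex and $C^3$ on $\Re^n$, and put $s=q-f(x)>0$. Along the line $(1,\,q+t\nabla f(x)[h],\,x+th)$, the second and third derivatives of $F$ at $t=0$ are $\nabla^2f(x)[h,h]/s$ and $\nabla^3f(x)[h,h,h]/s$. Letting $s\to\infty$, we see that self-concordance with any constant forces $\nabla^3f=0$. So this barrier is self-concordant on its whole cone only if $f$ is quadratic, and we turn to reformulations.

A set $Q$ has a *quadratic lift of size $m$* if
$$Q=\{v\mid \text{there is } u \text{ such that } w=(v,u) \text{ satisfies } Aw=b,\ g_i(w)\le0,\ i=1,\dots,m\},$$
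where the $g_i$ are convex quadratic functions, possibly affine. The dimension of $u$ and the number of equations are not restricted.

Let $\Omega$ be the closed unit ball of $\Re^d$. For a convex function $f$ write $\operatorname{epi}f=\{(x,t)\mid x\in\Omega,\ t\ge f(x)\}$. We define $m(f,\epsilon)$ as the least size of a quadratic lift of a set $Q$ with
$$\operatorname{epi}f\subseteq Q\subseteq\operatorname{epi}(f-\epsilon).\tag{1}$$
The number $m_{\rm soc}(f,\epsilon)$ is defined in the same way, using second-order cone constraints of arbitrary dimension. Clearly $m_{\rm soc}\le m$.

An *atom* on a set $Y$ is a function $c(1-z)$, where $c\ge0$ is a constant and $z:Y\to[0,1]$. Its *carrier* is $\{z>0\}$. When $c=0$ we take $z=0$.

**Lemma 2.1** *Let $Y\subseteq\Re^n$. Suppose that finitely many atoms on $Y$ are divided into $m$ classes, and that the carriers within each class are pairwise disjoint. Let each of the affine functions $\ell_1,\dots,\ell_N$ agree on $Y$ with a nonnegative combination of these atoms. Then some set $Q_0$ with*
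$$\operatorname{conv}Y\subseteq Q_0\subseteq\{v\mid\ell_j(v)\ge0,\ j=1,\dots,N\}$$
*has a quadratic lift of size $m$, with one auxiliary variable for each atom.*

**Proof.** Write $\ell_j=\sum_\alpha\beta_{j\alpha}(1-z_\alpha)$ on $Y$, with $\beta_{j\alpha}\ge0$. Define $Q_0$ by
$$\ell_j(v)=\sum_\alpha\beta_{j\alpha}(1-u_\alpha)\ \text{ for all } j,\qquad\sum_{\alpha\in\mathcal A}u_\alpha^2\le1\ \text{ for each class }\mathcal A.$$
For $v\in Y$ the choice $u_\alpha=z_\alpha(v)$ is feasible, since at most one $z_\alpha(v)$ in each class is nonzero. By convexity, $\operatorname{conv}Y\subseteq Q_0$. Conversely, every feasible $u$ has $u_\alpha\le1$, so $\ell_j\ge0$ on $Q_0$. **Q.E.D.**

Now let $f$ be given on a set $X$, which we identify with the graph of $f$ over $X$. Let $\varphi$ be a finite convex function such that
$$S_p(x):=f(x)-p^Tx+\varphi(p)\ge0\quad\text{for all } x\in X \text{ and all } p.$$
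On the graph, $S_p$ agrees with the affine function $\ell_p(x,t)=t-p^Tx+\varphi(p)$. For $h\ge0$ put
$$W_{p,h}=\max(S_p-h,\,0),$$
so that $W_{p,0}=S_p$. The next lemma lowers the truncation level $h$ at the cost of one atom.

**Lemma 2.2** *Let $q=\sum_j\theta_jp_j$ be a convex combination and let $\gamma=\sum_j\theta_j\varphi(p_j)-\varphi(q)$. Suppose that $h\ge0$, that $H\ge h+\gamma$, and that*
$$\sum_j\theta_j\min(S_{p_j}(x),H)\ge h+\gamma\quad\text{whenever}\quad\max_jS_{p_j}(x)>H.\tag{2}$$
*Then $W_{q,h}-\sum_j\theta_jW_{p_j,H}$ is an atom whose carrier lies in $\{x\mid\min_jS_{p_j}(x)<H\}$.*

**Proof.** Since $\sum_j\theta_jS_{p_j}=S_q+\gamma$, the function in question equals
$$\Delta=\sum_j\theta_j\min(S_{p_j},H)-\gamma-\min(S_q,h).$$
Where all $S_{p_j}\le H$ we have $\Delta=S_q-\min(S_q,h)\ge0$. Elsewhere $\Delta\ge0$ by (2). By concavity of the minimum,
$$\Delta\le\min(S_q,H-\gamma)-\min(S_q,h)\le c:=H-\gamma-h.$$
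Where all $S_{p_j}\ge H$ we have $S_q\ge H-\gamma\ge h$, and hence $\Delta=c$. **Q.E.D.**

## 3 Lifts with Logarithmically Many Constraints

We begin with one variable. No regularity of $f$ is assumed, so the truncation levels must adapt to its corners and linear pieces. A set of reals is called *$\rho$-separated* if its distinct elements differ by at least $\rho$.

**Proposition 3.1** *Let $0<\rho\le\frac12$ and let $X,\Pi\subseteq[-1,1]$ be nonempty and $\rho$-separated. Let $f$ be convex and 1-Lipschitz on $\operatorname{conv}X$, and let $\varphi(p)=\max_{x\in X}(px-f(x))$. Then the functions $S_p$, $p\in\Pi$, are nonnegative combinations of $O(1/\rho)$ atoms on $X$. These atoms can be divided into $O(\log\frac1\rho)$ classes with pairwise disjoint carriers in each class.*

**Proof.** For $p\in\Re$ let $\xi(p)\in X$ attain the maximum defining $\varphi(p)$. Then $\xi$ is nondecreasing, $\xi(p)$ is a subgradient of $\varphi$ at $p$, and $S_p(\xi(p))=0$.

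Bisect $[-1,1]$ repeatedly, stopping at the first level whose intervals are shorter than $\rho$. There are $O(\log\frac1\rho)$ levels and $O(1/\rho)$ intervals, and every interval has length at least $\rho/2$. For such an interval $D=[a,b]$, of length $\delta$, put
$$R=R(D)=\delta\big(\xi(b+\delta)-\xi(a-\delta)\big),\qquad H(D)=2R(D).$$

*Step 1: three estimates.* If $D'$ is a half of $D$, then monotonicity of $\xi$ gives
$$H(D')\le R(D).\tag{3}$$
For $q=\theta a+(1-\theta)b\in D$, the subgradient inequalities at $a$ and $b$ give
$$\gamma:=\theta\varphi(a)+(1-\theta)\varphi(b)-\varphi(q)\le\theta(1-\theta)\,\delta\,(\xi(b)-\xi(a))\le R/4.\tag{4}$$
Furthermore,
$$S_a+S_{b+\delta}-2S_b=\varphi(a)+\varphi(b+\delta)-2\varphi(b)\le\delta(\xi(b+\delta)-\xi(a))\le R.$$
Using $S_{b+\delta}\ge0$, and arguing symmetrically with $a-\delta$, we obtain
$$S_a\le2S_b+R,\qquad S_b\le2S_a+R.\tag{5}$$
In particular, if one of $S_a(x)$, $S_b(x)$ exceeds $H(D)=2R$, then the other exceeds $R/2$.

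*Step 2: the atoms.* We apply Lemma 2.2 with $H=H(D)$ in three situations.

- The point $q$ is a common endpoint of $D$ and a half $D'$, and $h=H(D')$. We use the one-point combination. Then $\gamma=0$ and $h\le H$, so (2) holds.
- The point $q$ is the midpoint of $D$, and $h=H(D')$ for a half $D'$. We use the points $a,b$ with equal weights. By (3) and (4), $h+\gamma\le5R/4$. By (5), the left side of (2) is at least $\frac12(2R+R/2)=5R/4$.
- The interval $D$ is on the last level, $q\in\Pi\cap D$, and $h=0$. We use the points $a,b$. The left side of (2) is at least $R/2\ge\gamma$.

Each $D$ produces at most four atoms, because an interval of the last level contains at most one point of $\Pi$. Their carriers lie in
$$J(D)=\{x\in X\mid\min(S_a(x),S_b(x))<H(D)\}.$$

Let $w=\max X-\min X$. For $D=[-1,1]$ we have $H(D)=4w$, while $S_{\pm1}\le2w$. Thus $W_{\pm1,H(D)}=0$. By induction on the level, $W_{p,H(D)}$ is a nonnegative combination of the atoms whenever $p$ is an endpoint of $D$. The third situation then gives the same for $S_q=W_{q,0}$, $q\in\Pi$.

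*Step 3: each $x\in X$ lies in $O(\log\frac1\rho)$ of the sets $J(D)$.* Fix $x$ and put $G(p)=S_p(x)$. This is a nonnegative convex function of $p$, with subgradient $y(p)=\xi(p)-x$. It vanishes at some $p_0\in[-1,1]$. To the right of $p_0$ the function $G$ is nondecreasing, and $y(p)$ is either zero or at least $\rho$.

On each level, at most four intervals satisfy $p_0\in[a-\delta,b+\delta]$. Let $\mathcal D$ consist of the intervals, on all levels, with $a-\delta>p_0$ and $x\in J(D)$. For $D\in\mathcal D$ we have $R\le\delta y(b+\delta)$, and therefore
$$G(a)=\min(G(a),G(b))<2\delta y(b+\delta).$$
Hence $y(b+\delta)\ge\rho$. For every $q$ in the window $I(D)=(b+2\delta,b+3\delta)$, convexity gives
$$G(q)\ge\delta y(b+\delta)\ge\rho^2/2,\qquad G(q)\le G(a)+4\delta y(q)\le6\delta y(q).\tag{6}$$

Windows on the same level are disjoint. By (6), every window containing $q$ has $1/\delta\le6y(q)/G(q)$. Summing a geometric series,
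$$\sum_{D\in\mathcal D:\ q\in I(D)}\frac1{|D|}\le\frac{12\,y(q)}{G(q)}.$$
All windows lie in $E=\{q\in(p_0,7)\mid G(q)\ge\rho^2/2\}$. Also $G\le16$ on $E$, and $G'=y$ almost everywhere. Each window has length $|D|$, so integration yields
$$|\mathcal D|\le12\int_E\frac{G'(q)}{G(q)}\,dq\le12\ln\frac{32}{\rho^2}.$$
The intervals with $b+\delta<p_0$ are counted symmetrically. Thus $x$ lies in at most $\Lambda=O(\log\frac1\rho)$ of the sets $J(D)$.

*Step 4: the classes.* If $R(D)=0$, then $J(D)$ is empty. Otherwise $\{S_a<H(D)\}$ and $\{S_b<H(D)\}$ are intervals of the ordered set $X$. By (5), both contain $\xi(a)$. So $J(D)$ is an interval of $X$.

A family of intervals covering each point at most $\Lambda$ times splits into $\Lambda$ families of disjoint intervals: color them greedily in the order of their left endpoints. With at most four atoms for each $D$, we obtain $4\Lambda$ classes. **Q.E.D.**

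**Theorem 3.2** *There is an absolute constant $C$ such that*
$$m(f,\epsilon)\le C\log\frac1\epsilon$$
*for every convex 1-Lipschitz function $f$ on $[-1,1]$ and every $0<\epsilon\le\frac12$. The lift uses $O(1/\epsilon)$ auxiliary variables.*

**Proof.** Let $\rho=1/\lceil3/\epsilon\rceil$ and $X=\Pi=\rho\mathbb Z\cap[-1,1]$. Proposition 3.1 and Lemma 2.1 give a set $Q_0$ that contains the convex hull of the graph over $X$, and on which $\ell_p\ge0$ for all $p\in\Pi$. With two more constraints, define
$$Q=\{(x,t)\mid x^2\le1,\ (x,t')\in Q_0\text{ for some }t'\le t+\rho\}.$$
The linear interpolant of $f$ on $X$ is at most $f+\rho$. Hence $\operatorname{epi}f\subseteq Q$.

Conversely, let $(x,t)\in Q$. Choose $x_0\in X$ within $\rho/2$ of $x$, and $p\in\Pi$ within $\rho/2$ of a subgradient of $f$ at $x_0$ lying in $[-1,1]$. Then $S_p(x_0)\le\rho$, and
$$t+\rho\ge px-\varphi(p)\ge f(x_0)-S_p(x_0)-\rho/2\ge f(x)-2\rho.$$
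Since $3\rho\le\epsilon$, this proves (1). **Q.E.D.**

The construction is exact when $X$ and $\Pi$ are the breakpoints and slopes of a piecewise linear function.

**Theorem 3.3** *Every convex polygon with integer vertices in $[0,M]^2$, $M\ge2$, has a quadratic lift of size $O(\log M)$, with $O(M^3)$ auxiliary variables.*

**Proof.** Apply the scaling $(x,t)\mapsto(x/M,t/M^2)$. The lower boundary becomes the graph of a convex 1-Lipschitz function. Its breakpoints, including the two ends, are $M^{-1}$-separated. Its slopes are $M^{-3}$-separated, because the original slopes are fractions with denominators at most $M$.

Apply Proposition 3.1, with $\rho=M^{-3}$, and Lemma 2.1. Add the upward ray to $Q_0$ and restrict $x$ to its range. The result is exactly the region above the lower boundary. Treat the upper boundary in the same way and intersect the two regions. **Q.E.D.**

In several variables we use uniform truncation levels.

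**Theorem 3.4** *Let $f:\Re^d\to\Re$ be 1-strongly convex with $\kappa$-Lipschitz gradient. For $0<\epsilon\le\frac12$,*
$$m(f,\epsilon)\le2+\left\lceil20\sqrt{\kappa d}\,\right\rceil^d\left\lceil\tfrac12\log_2\frac{d\kappa^2}{\epsilon}\right\rceil.$$
*For fixed $d$ and $\kappa$, the lift uses $O(\epsilon^{-d/2})$ auxiliary variables.*

**Proof.** Subtracting a linear function, we may assume that $\nabla f(0)=0$. Take $X=\Omega$ and $\varphi(p)=\sup_{x\in\Re^d}(p^Tx-f(x))$. Then $\varphi$ is $1/\kappa$-strongly convex and has 1-Lipschitz gradient. Hence
$$\frac{\|p-\nabla f(x)\|^2}{2\kappa}\le S_p(x)\le\frac{\|p-\nabla f(x)\|^2}{2}.\tag{7}$$
A nonnegative function $G$ with 1-Lipschitz gradient satisfies $\|\nabla G\|^2\le2G$. So $\sqrt{2S_p(x)}$ is 1-Lipschitz in $p$.

Put $K=\lceil\frac12\log_2(d\kappa^2/\epsilon)\rceil$, $\delta_k=\kappa2^{-k}$ and $\Pi_k=\delta_k\mathbb Z^d\cap[-\kappa,\kappa]^d$. Let $H_k=8d\delta_k^2$ for $k<K$, and $H_K=0$. Since $\|\nabla f\|\le\kappa$ on $\Omega$, (7) gives $W_{p,H_0}=0$ for $p\in\Pi_0$.

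Write $q\in\Pi_{k+1}$ as a convex combination of the vertices $p_j$ of a cell of $\Pi_k$. The cell has diameter $\sqrt d\,\delta_k$. Thus $\gamma\le d\delta_k^2/2$, and $H_{k+1}+\gamma\le\frac52d\delta_k^2$. If some $S_{p_j}(x)>H_k$, then the Lipschitz property shows that every $S_{p_j}(x)>\frac92d\delta_k^2$. So Lemma 2.2 applies with $h=H_{k+1}$ and $H=H_k$.

By (7), every $x$ in the carrier of the resulting atom satisfies
$$\|\nabla f(x)-q\|<(4\sqrt\kappa+1)\sqrt d\,\delta_k\le10\sqrt{\kappa d}\,\delta_{k+1}.$$
Let $T=\lceil20\sqrt{\kappa d}\rceil$. Distinct points of $\Pi_{k+1}$ that are congruent modulo $T\delta_{k+1}\mathbb Z^d$ give disjoint carriers. Hence $KT^d$ classes suffice. By induction, every $S_q$ with $q\in\Pi_K$ is a nonnegative combination of the atoms.

Take $Q_0$ from Lemma 2.1, add the upward ray, and impose $\|x\|^2\le1$. For each $x\in\Omega$, some $q\in\Pi_K$ has $S_q(x)\le d\delta_K^2/8\le\epsilon$. This proves (1). There is one atom for each point of $\Pi_1,\dots,\Pi_K$, which gives the bound on the variables. **Q.E.D.**

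To connect this with [15], consider a program with $k$ constraints, each the sum of a convex quadratic and terms $f_j(a_j^Tx+b_j)$. Suppose there are $r$ such terms in all, that each $f_j$ is convex and 1-Lipschitz, and that its argument is confined to $[-1,1]$. Theorem 3.2 gives a relaxation with $k+O(r\log\frac1\epsilon)$ convex quadratic constraints, in which each term is in error by at most $\epsilon$. Theorem 4.3 of [15] applies to this relaxation, although the $f_j$ need not be differentiable.

## 4 The Lower Bounds

Counting the coefficients of a lift is of no use here, since their number is unbounded. We use the Lagrange multipliers, of which there are only $m$.

**Lemma 4.1** *Let $Q\neq\emptyset$ have a quadratic lift of size $m$. There are functions $e_1,\dots,e_m:Q\times Q\to\Re_+$ with the following property. For every affine function $\ell$ that is nonnegative on $Q$, there is $\lambda(\ell)\in\Re^m_+$ such that*
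$$\Big(\sqrt{\ell(v)}-\sqrt{\ell(v')}\Big)^2\le\sum_{i=1}^m\lambda_i(\ell)\,e_i(v,v')\le\Big(\sqrt{\ell(v)}+\sqrt{\ell(v')}\Big)^2\tag{8}$$
*for all $v,v'\in Q$.*

**Proof.** We work on the affine hull of the feasible set of the lift. A constraint $g_i$ that vanishes on the whole feasible set also vanishes on this hull. We discard it and set $e_i=0$. By averaging, the remaining constraints have a common strictly feasible point. Lagrange duality then gives $\lambda\ge0$ such that $L=\ell+\sum_i\lambda_ig_i\ge0$ on the hull. Being a nonnegative quadratic, $L$ has the form $\|B(w)\|^2$ with $B$ affine.

Fix a feasible preimage $w_v$ of each $v\in Q$. Let $\hat g_i$ be the quadratic form of $g_i$, and define
$$e_i(v,v')=\hat g_i(w_v-w_{v'})-g_i(w_v)-g_i(w_{v'})\ge0.$$
Since $\sum_i\lambda_i\hat g_i(w-w')=\|B(w)-B(w')\|^2$, we get
$$\sum_i\lambda_ie_i(v,v')=\ell(v)+\ell(v')-2B(w_v)^TB(w_{v'}).$$
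Now (8) follows from the Cauchy–Schwarz inequality and $\|B(w_v)\|^2\le\ell(v)$. **Q.E.D.**

Suppose that we consider finitely many functions $\ell$, at points where all of them are at most 3. Divide $\lambda_i$ by its largest value over these functions and multiply $e_i$ by that value. If the value is zero, set $e_i=0$. By (8), we may then assume
$$0\le\lambda_i(\ell)\le1,\qquad0\le e_i(v,v')\le12.\tag{9}$$

**Theorem 4.2** *(a) Every quadratic lift of a convex $N$-gon has size at least $\log_2N-1$.*

*(b) There are a convex 1-Lipschitz $C^1$ function $f$ on $[-1,1]$ and a constant $c>0$ such that $m(f,\epsilon)\ge c\log\frac1\epsilon$ for all sufficiently small $\epsilon$.*

**Proof.** (a) Let edge $j$ have endpoints $v_j,v_j'$ and inequality $\ell_j\ge0$. Put
$$E(j,l)=\sum_i\lambda_i(\ell_l)\,e_i(v_j,v_j').$$
By (8), $E(j,j)=0$, and $E(j,l)>0$ unless the edges $j$ and $l$ are parallel. If $\lambda(\ell_j)$ and $\lambda(\ell_l)$ have the same support, then $E(j,j)=0$ implies $E(j,l)=0$. So each support belongs to at most two edges, and $2^m\ge N/2$.

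(b) Let $f'$ be the Cantor function on $[0,1]$ and zero on $[-1,0]$. Let $Q$ satisfy (1) and have a lift of size $m$. Put $k=\lfloor\ln(1/\epsilon)/(4\ln36)\rfloor$. We claim that $m\ge k$ for small $\epsilon$. Suppose that $m<k$.

For $1\le j<2^k$, the graph of $f$ contains a segment $[v_j,v_j']$ of slope $j2^{-k}$ and horizontal length at least $3^{-k}$. Let $\ell_j(x,t)$ be the height of $(x,t)$ above the line through this segment, plus $\epsilon$. Then $\ell_j\ge0$ on $Q$ and $\ell_j\le3$ on the graph, so we may assume (9).

Define $E$ as in (a). For $l\ne j$ we have $|\ell_l(v_j)-\ell_l(v_j')|\ge6^{-k}$. Hence (8) gives
$$E(j,j)\le4\epsilon,\qquad E(j,l)\ge36^{-k}/12\ge\epsilon^{1/4}/12.$$
Let $\sigma_j=\{i\mid\lambda_i(\ell_j)\ge\sqrt\epsilon\}$. If $\sigma_j=\sigma_l$, then splitting the sum according to whether $i\in\sigma_j$ gives
$$E(j,l)\le E(j,j)/\sqrt\epsilon+12m\sqrt\epsilon\le(4+12k)\sqrt\epsilon.$$
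For small $\epsilon$ this is impossible when $l\neq j$. So the sets $\sigma_j$ are distinct, and $2^m\ge2^k-1$. This contradicts $m<k$. **Q.E.D.**

Together with Theorem 3.3, part (a) shows that $\Theta(\log N)$ is the exact order for every lattice $N$-gon whose coordinates are polynomially bounded in $N$.

The last proof used linear pieces, which a strongly convex function does not have. For such functions we use the asymmetry of
$$D(x',x)=f(x')-f(x)-f'(x)(x'-x).$$
This argument also covers the second-order cone constraints permitted in the hybrid model of [15].

**Theorem 4.3** *There are a 1-strongly convex function $f:\Re\to\Re$ with 2-Lipschitz derivative and a constant $c>0$ such that, for all sufficiently small $\epsilon$,*
$$m(f,\epsilon)\ge m_{\rm soc}(f,\epsilon)\ge c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

**Proof.** Construct a Cantor set in $[0,1]$ by keeping the first and last tenth of each interval. Let $f''=2$ on the left half of every removed gap, and $f''=1$ elsewhere. Put $r=\lfloor\ln(1/\epsilon)/(4\ln200)\rfloor$ and $N=2^r$. Let $x_1<\dots<x_N$ be the left endpoints of the intervals of depth $r$.

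Take two of these points $x<x'$. Let $s\ge10^{-r}$ be the length of the smallest construction interval that contains both. We have
$$D(x',x)-D(x,x')=\int_x^{x'}(x+x'-2t)(f''(t)-1)\,dt.$$
Rescale that interval to $[0,1]$, so that $x\le0.1$ and $x'\ge0.9$. The ranges $[x,0.1]$, $[0.1,0.5]$, $[0.5,0.9]$ and $[0.9,x']$ contribute at least $0$, $0.12$, $0$ and $-0.1$ respectively. In the original scale the difference is therefore at least $0.02s^2$. Since $D(x,x')\le s^2$,
$$D(x_k,x_j)\ge1.01\,D(x_j,x_k)+0.01\cdot100^{-r}\qquad(j<k).\tag{10}$$

Let $Q$ satisfy (1) and have a lift with $m$ second-order cone constraints. We may assume $m\le r$. Put $v_k=(x_k,f(x_k))$ and
$$\ell_j(x,t)=t-f(x_j)-f'(x_j)(x-x_j)+\epsilon.$$
Then $\ell_j\ge0$ on $Q$, and $\ell_j(v_k)=D(x_k,x_j)+\epsilon\le2$.

We first factorize these numbers, as in [7]. Work on the affine hull of the feasible set. If the image of the feasible set misses the interior of one of the cones, it lies in a ray. That constraint can then be replaced by a one-dimensional one, or dropped. There is now a strictly feasible point $w_0$, and conic duality gives
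$$\ell_j(w)=\sum_{i=0}^mB_{ij}^TA_i(w).$$
Here $A_i(w)$ is the $i$-th affine cone constraint, $B_{ij}$ lies in the same cone, and $A_0\equiv1$ accounts for the constant term.

Choose feasible preimages $w_k$ of $v_k$, and $\zeta>0$ with $\zeta\ell_j(w_0)\le1$ for all $j$. Each cone is homogeneous. Applying an automorphism to $A_i$ and its inverse adjoint to the $B_{ij}$, we may assume that
$$\zeta A_i(w_0)+\sum_{k=1}^NA_i(w_k)=(1,0,\dots,0).$$
Write $A_i(w_k)=a_{ik}(1,u_{ik})$ and $B_{ij}=2b_{ij}(1,-u'_{ij})$, with $\|u_{ik}\|,\|u'_{ij}\|\le1$. The normalization gives $0\le a_{ik}\le1$ and $0\le2b_{ij}\le2N+1$. Using two new orthogonal coordinates, extend $u_{ik}$ and $u'_{ij}$ to unit vectors $\alpha_{ik}$ and $\beta_{ij}$ with the same inner products. Then
$$\ell_j(v_k)=\sum_{i=0}^ma_{ik}b_{ij}\|\alpha_{ik}-\beta_{ij}\|^2.\tag{11}$$

Let $\eta=1/400$. Divide $[0,2N]$ into the bin $[0,\sqrt\epsilon)$ and $O(\log\frac1\epsilon)$ further bins, in each of which the numbers agree within a factor $1+\eta$. The *type* of $j$ is the list of the bins containing $a_{ij}$ and $b_{ij}$, for $i=0,\dots,m$.

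Suppose that $j<k$ have the same type. Let $I$ be the set of $i$ with $a_{ij},b_{ij}\ge\sqrt\epsilon$. Each term of (11) with $i\notin I$ is at most $8N\sqrt\epsilon$. On tuples indexed by $I$, use the norm $\|z\|_*^2=\sum_{i\in I}a_{ij}b_{ij}\|z_i\|^2$. From (11),
$$\|\alpha_j-\beta_j\|_*\le\sqrt\epsilon,\qquad\|\alpha_k-\beta_k\|_*\le(1+\eta)\sqrt\epsilon,\qquad\|\alpha_j-\beta_k\|_*^2\le(1+\eta)\ell_k(v_j).$$
The triangle inequality gives $\|\alpha_k-\beta_j\|_*\le\|\alpha_j-\beta_k\|_*+3\sqrt\epsilon$. Therefore
$$D(x_k,x_j)\le(1+\eta)\|\alpha_k-\beta_j\|_*^2+8(m+1)N\sqrt\epsilon\le(1+\eta)^2D(x_j,x_k)+O(r2^r\sqrt\epsilon).$$
Now $(1+\eta)^2<1.01$ and $r2^r\sqrt\epsilon=o(100^{-r})$, so this contradicts (10) for small $\epsilon$.

Hence all $N$ types are distinct. This means $2^r\le(C\log\frac1\epsilon)^{2(m+1)}$ for an absolute constant $C$, which proves the theorem. **Q.E.D.**

Adding $\frac12(x_2^2+\dots+x_d^2)$ to $f$ gives the same lower bound in every dimension.

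It remains to see whether the hypotheses of Theorem 3.4 are needed. The obstruction is a conical point, at which Lemma 4.1 reduces to an approximate nonnegative factorization.

**Theorem 4.4** *For every sufficiently small $\epsilon$ there is a convex 1-Lipschitz function $f$ on $\Re^2$ with $m(f,\epsilon)>\epsilon^{-1/11}$.*

**Proof.** Put $m=\lfloor\epsilon^{-1/11}\rfloor$ and $N=\lceil\epsilon^{-1/5}\rceil$. Let $c_j$ be the unit vector at angle $2\pi j/N$. For nonempty $A\subseteq\{1,\dots,N\}$ define
$$f_A(x)=\max_{j\in A}c_j^Tx.$$
Suppose that $m(f_A,\epsilon)\le m$ for every $A$, and fix a lift for each.

For $j\in A$, the function $\ell_j(x,t)=t-c_j^Tx+\epsilon$ is nonnegative on the set being lifted. It equals $\epsilon$ at the origin and is at most 3 at each point $v_k^A=(c_k,f_A(c_k))$, $1\le k\le N$. Apply (8) and (9) to the pairs $(0,v_k^A)$. We obtain $\lambda_j^A\in[0,1]^m$ and $e_k^A\in[0,12]^m$ with
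$$\big|(\lambda_j^A)^Te_k^A-\ell_j(v_k^A)\big|\le5\sqrt\epsilon\qquad(j\in A,\ 1\le k\le N).\tag{12}$$

Regard $(\ell_j,\lambda_j^A)$, $j\in A$, as vectors in $\Re^{m+4}$. Following [10], choose among them a basis of their span with maximum volume, indexed by $B\subseteq A$. By Cramer's rule, each of the vectors is a combination of the basis vectors with coefficients in $[-1,1]$.

The *code* of $A$ consists of $B$ and the vectors $\lambda_j^A$, $j\in B$, rounded down to multiples of $\sqrt\epsilon/m$. There are $\exp(O(m^2\log\frac1\epsilon))$ possible codes. For small $\epsilon$ this is less than $2^N-1$, since $\frac2{11}<\frac15$. So two different sets $A$ and $A'$ have the same code, and we may assume that there is $k\in A\setminus A'$.

Put $v=v_k^{A'}$ and $e=e_k^{A'}$. By (12) for $A'$ and the equality of the codes,
$$\big|(\lambda_j^A)^Te-\ell_j(v)\big|\le17\sqrt\epsilon\qquad(j\in B).$$
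Expanding $(\ell_k,\lambda_k^A)$ in the basis, and using $(\lambda_k^A)^Te\ge0$, we find $\ell_k(v)\ge-17(m+4)\sqrt\epsilon$. On the other hand, $k\notin A'$ implies
$$\ell_k(v)\le\cos(2\pi/N)-1+\epsilon\le-8/N^2+\epsilon.$$
Since $m\sqrt\epsilon\le\epsilon^{9/22}=o(N^{-2})$, this is a contradiction for small $\epsilon$. **Q.E.D.**

**Corollary 4.5** *For every sufficiently small $\epsilon$, there are convex functions $f_1,f_2$ on $\Re^2$ with $m(f_1,\epsilon),\,m(f_2,\epsilon)\ge\epsilon^{-1/23}$, such that $f_1$ has 1-Lipschitz gradient and $f_2$ is 1-strongly convex and 2-Lipschitz on $\Omega$.*

**Proof.** Put $\eta=\sqrt{2\epsilon}$, and take $f=f_A$ with $m(f,\eta)>\eta^{-1/11}$.

The Moreau envelope $g(x)=\min_y\{f(y)+\|x-y\|^2/(2\eta)\}$ has $1/\eta$-Lipschitz gradient and satisfies $f-\eta/2\le g\le f$. Let $f_1=\eta g$. Dividing $t$ by $\eta$ turns a lift for $(f_1,\epsilon)$ into a lift for $(f,\eta)$.

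Let $f_2=f+\frac12\|x\|^2$. In a lift for $(f_2,\epsilon)$, impose $\|x\|^2\le\eta^2$ and divide $(x,t)$ by $\eta$. Since $f$ is positively homogeneous, this gives a lift for $f+\frac\eta2\|x\|^2$ with error $\eta/2$. Shifting it down by $\eta/2$ gives a lift for $(f,\eta)$.

In both cases at least $(2\epsilon)^{-1/22}-1$ constraints are needed. For small $\epsilon$ this exceeds $\epsilon^{-1/23}$. **Q.E.D.**

Thus the worst-case number of quadratic constraints for 1-Lipschitz convex functions is $\Theta(\log\frac1\epsilon)$ in one variable, and at least a power of $1/\epsilon$ in two. We have not closed the factor $\log\log\frac1\epsilon$ between Theorems 3.4 and 4.3. We also leave open whether $O(\log N)$ constraints suffice for every $N$-gon with arbitrary real vertices.
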